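# On the query complexity of finding a PageRank vector with decaying components

Claude

*Autonomous unpublished manuscript*

We study the search for the stationary distribution $\pi$ of a stochastic matrix in which every page leads to page 1 with probability at least $\alpha\le 1/2$. The Markov chain Monte Carlo (MCMC) bound of Gasnikov and Dmitriev for Euclidean accuracy $\varepsilon$ and confidence $1-\sigma$ is $\lambda/(\alpha\varepsilon^2)$, where $\lambda=\ln(1/\sigma)$, up to logarithms of the dimension. We determine how many queries to the link lists are needed under an arbitrary bound on the tails of the sorted vector $\pi$, up to constant factors in the accuracy and in the number of queries. Without decay, the MCMC bound is optimal until it reaches the size of the matrix. If the $k$-th largest component is $O(k^{-\beta})$ with $\beta>1$, the complexity for small $\varepsilon$ has order

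$$\min\left\{\Big(\frac{\lambda}{\alpha\varepsilon^2}\Big)^{\frac{2}{\beta+1}},\ \Big(\frac{\lambda}{\alpha^2\varepsilon^2}\Big)^{\frac1\beta},\ \Big(\frac1{\alpha\varepsilon}\Big)^{\frac2{\beta-1}}\right\}.$$

The algorithm does not need to know the decay. Its arithmetic cost is within a factor $O(\alpha^{-1}\ln^2(\lambda/\varepsilon))$ of the query bound. Under the same power law we find the complexity in the 1-norm (for $\beta\ne2$ and $\sigma=1/3$). We also show that accuracy $\eta$ in the PageRank matrix game guarantees an error of order $\min\{1,\eta^{1-1/\beta}/\alpha\}$, and no better.

## 1. Introduction

The PageRank vector [2] is the probability distribution $\pi$ solving $\pi=P^T\pi$, where $P$ is a stochastic $n\times n$ matrix. Gasnikov and Dmitriev [1] analysed two randomized ways of finding it.

- MCMC reaches $\|p-\pi\|_2\le\varepsilon$ with probability $1-\sigma$ in $O(\ln(n/\sigma)/(\alpha\varepsilon^2))$ transitions, where $\alpha$ is the spectral gap.
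- The Grigoriadis–Khachiyan method minimizes the game objective $f(p)=\max_i(P^Tp-p)_i$ over the simplex.

To explain why these guarantees suffice for ranking, they appeal to the power-law decay of $\pi$. They expect that under such decay a change of norm costs something close to a constant, and that the error exceeds the residual by about $\alpha^{-1}$. They note that they lack a careful justification of the first point [1, §2; see also Remark 9 there]. We determine what the decay gives, both for the cost of finding $\pi$ and for the meaning of a small residual.

Throughout we assume the G-condition of [1]:

$$P=\alpha\mathbf 1e_1^T+\bar\alpha Q,\qquad \bar\alpha=1-\alpha,$$

where $Q=\|q_{ij}\|$ is stochastic. A *link* is a pair $(i,j)$ with $q_{ij}>0$; loops are allowed. We take $\alpha,\varepsilon\in(0,1/2]$ and $\sigma\in(0,1/3]$, and write $\lambda=\ln(1/\sigma)>1$.

**Remark 1.** The spectral gap of $P$ is at least $\alpha$, so our lower bounds also apply under the spectral condition of [1]. Our upper bounds cover an arbitrary teleportation distribution: make it the row of an auxiliary page 1.

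Let $\pi_{(1)}\ge\pi_{(2)}\ge\dots$ be the sorted components, and put $\tau_\pi(m)=\sum_{k>m}\pi_{(k)}$. Fix a nonincreasing function $\tau$ with values in $[0,1]$, and $s\in\{1,2,\dots,\infty\}$. The class $\mathcal P(\tau,s)$ consists of the matrices $Q$, of any size, such that

- $\tau_\pi(m)\le\tau(m)$ for all $m\ge4$;
- every page other than page 1 has at most $s$ outgoing links.

Define

$$b(m)=m\min\{m,s\},\qquad v(m)=\max\left\{\varepsilon,\ \varepsilon\sqrt{b(m)/\lambda},\ \varepsilon^2b(m)/\lambda\right\},$$

$$m_*=\min\{m\ge4:\ \tau(m)\le\alpha v(m)\}.\tag{1}$$

Our main result, Theorem 2, says that for $m_*>20$ the query complexity on $\mathcal P(\tau,s)$ is $b(m_*)$, in both the 2-norm and the $\infty$-norm. This holds up to absolute constant factors in the accuracy and in the number of queries.

**Remark 2.** By the power law we mean $\tau(m)=m^{1-\beta}$ with $\beta>1$. Up to constants this is the same as $\pi_{(k)}=O(k^{-\beta})$, because $\pi_{(k)}\le 2\tau_\pi(\lfloor k/2\rfloor)/k$. For $\beta\le1$ every distribution satisfies $\pi_{(k)}\le k^{-\beta}$, so that bound gives nothing. The assumption $\beta>1$ is a real restriction: an exponent near $0.75$ has been reported for Twitter (see [6]). It does hold automatically, with some $\beta>1$, when $\alpha$ is fixed and all out-degrees are bounded [4].

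The paper is organized as follows. Section 2 compares known bounds with the new ones. Section 3 collects standard facts and contains no new results. Section 4 gives the algorithm. Section 5 constructs the hard matrices and states the matching bounds, whose proofs are in the Appendix. Section 6 treats the passage from residual to error.

## 2. Survey and discussion of known and new bounds

The matrix $Q$ is stored as lists of links. A *query* returns one of the following:

- the in-degree or out-degree of a page;
- its $k$-th incoming or outgoing link, with the probability of that link;
- an entry $q_{ij}$;
- for a page $i$ and $\xi\in[0,1)$, the link whose interval contains $\xi$, together with that interval. Here $[0,1)$ is cut into intervals of lengths $q_{ij}$ in list order.

A query of the last kind with random $\xi$ is one MCMC transition. It takes $O(1)$ operations when the nonzero entries of the row are equal, and $O(\ln n)$ in general from stored partial sums. Our algorithm uses only this kind. Our lower bounds allow all four.

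The *complexity* $\mathcal C_q(\varepsilon,\sigma)$ of a class is the least worst-case expected number of queries of an algorithm that achieves $\|p-\pi\|_q\le\varepsilon$ with probability at least $1-\sigma$ on every matrix of the class. The algorithm may know $n$, $\alpha$ and the class, and may output any vector.

In the table, $X=\lambda/(\alpha\varepsilon^2)$ and $Y=1/(\alpha\varepsilon)$.

| Source | Condition | Queries | Goal |
|---|---|---|---|
| MCMC [1] | spectral gap $\alpha$ | $O(\ln(n/\sigma)/(\alpha\varepsilon^2))$ | 2-norm |
| Grigoriadis–Khachiyan [1], [3] | $s$-sparse rows and columns | $O(s\ln(n/\sigma)/\varepsilon^2)$ | $f(p)$ |
| Weare–Webber [4] | G, PL; $\alpha,\sigma$ fixed | $\tilde O(\varepsilon^{-2/(2\beta-1)})$ whole rows | 2-norm |
| [5] | uniform teleportation; $\alpha$ fixed | optimal exponent of $1/\varepsilon$ is 2 | $q$-norm, $q\ge2$ |
| Theorem 2 | G; $n>20$ pages | $\Theta(\min\{X,\ n\min(n,s)\})$ | 2- or $\infty$-norm |
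| Theorem 2 | G, PL; $s=\infty$ | $\Theta(\min\{X^{\frac2{\beta+1}},(\lambda Y^2)^{\frac1\beta},Y^{\frac2{\beta-1}}\})$ | 2- or $\infty$-norm |
| Theorem 2 | G, PL; $s$ fixed | $\Theta(\min\{X^{\frac1\beta},(\lambda Y^2)^{\frac1{2\beta-1}},Y^{\frac1{\beta-1}}\})$ | 2- or $\infty$-norm |
| Theorem 2 | G, Exp; $s=\infty$ | $\Theta(\ln^2Y)$ | 2- or $\infty$-norm |

Here PL is the power law, and Exp means $\tau(m)=\rho^m$ with $0<\rho<1$. In the last four rows $\varepsilon$ is sufficiently small. The constants and the threshold for $\varepsilon$ may depend on $\beta$, $\rho$ and a fixed $s$, but not on $\alpha$, $\sigma$ or $n$.

The closest upper bound is that of Weare and Webber [4]. They showed that decay of the solution lets a randomly sparsified iteration beat the Monte Carlo rate. For fixed $\alpha$ and $\sigma$ and bounded out-degrees, their rate agrees with ours up to logarithms. Their method reads whole rows, so its cost per row grows with the degree. We count individual links, allow unbounded degrees, obtain the exact dependence on $\alpha$ and $\sigma$, and prove matching lower bounds.

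The closest lower bound is [5]. It treats fixed $\alpha$ without a decay assumption, and also shows that the 1-norm then needs $\Omega(n)$ queries. For bounds on a single component, see [7], [8].

Three ideas below are borrowed. Sampling the endpoints of short walks is classical [9]. Computing part of $\pi$ exactly and sampling the rest is the principle of FORA [10]. Hiding information in degree-preserving swaps of links is used in [8].

## 3. Auxiliary facts

**Walks (see [9]).** A walk starts at page 1. At each step it stops with probability $\alpha$, and otherwise moves according to $Q$. Since

$$\pi=\alpha\sum_{t\ge0}(\bar\alpha Q^T)^te_1,$$

its endpoint has distribution $\pi$, and it visits page $i$ on average $\pi_i/\alpha$ times.

**The Good–Turing estimate (see [11]).** Let $\Lambda(N)$ be the expected number of distinct links used by $N$ independent, identically distributed walks. Let $\rho_e$ be the probability that one walk uses the link $e$. The probability that one more walk uses a new link is at most

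$$\sum_e\rho_e(1-\rho_e)^N\le\frac1N\sum_e\big(1-(1-\rho_e)^N\big)=\frac{\Lambda(N)}N.\tag{2}$$

**Bernstein's inequality in Hilbert space (see [12]).** If $\xi_l$ are independent centred vectors with $\|\xi_l\|_2\le M$ and $\sum_l E\|\xi_l\|_2^2\le V$, then

$$\Pr\Big(\Big\|\sum_l\xi_l\Big\|_2\ge t\Big)\le2\exp\Big(-\frac{t^2}{2V+2Mt/3}\Big).\tag{3}$$

**Raising the confidence (see [13]).** Run an algorithm with parameters $(\varepsilon,\sigma)$ independently 100 times. Return an output that lies within $2\varepsilon$ of more than half of the outputs, if there is one. In any norm, the error is at most $3\varepsilon$ except with probability $(4\sigma(1-\sigma))^{50}\le\sigma^5$.

## 4. The MCMC algorithm with exact summation over known links

Put $L=\lceil\alpha^{-1}\ln(1/\varepsilon)\rceil$. In this section a walk is discarded when it is about to make its $L$-th move. The stopping probabilities then form a vector $\tilde\pi\le\pi$ with

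$$\|\pi-\tilde\pi\|_1=\bar\alpha^L\le\varepsilon.$$

For a set $R$ of links, let $Q_R$ be $Q$ with all entries outside $R$ replaced by zero.

**Step 1. Initialization:** $N=1$, $R=\varnothing$.

**Step 2. Exploration:** run $N$ new walks and add their links to $R$.

**Step 3. Exact part:** compute
$$\pi^R=\alpha\sum_{t<L}(\bar\alpha Q_R^T)^te_1,\qquad \delta=1-\bar\alpha^L-\|\pi^R\|_1.$$

**Step 4. Stopping:** if $\delta\le\varepsilon$, return $p=\pi^R$. Otherwise, if $\delta>\varepsilon^2N/(8\lambda)$, double $N$ and go to Step 2.

**Step 5. Random part:** run $N$ new walks. Let $Z_k$ count those that stop at page $k$ after using a link outside $R$.

**Step 6. Answer:** $p=\pi^R+Z/N$.

**Remark 3 (on Steps 2 and 5).** The walks of a batch advance together, and only their number at each page is stored. In Step 5 we keep two such numbers, for the walks that have left $R$ and those that have not.

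The number that stop at a page is binomial. Suppose $W$ walks move on, and set $\theta=1$. For each link $e$ of that page already read, send $\mathrm{Bin}(W,q_e/\theta)$ walks along it; subtract that number from $W$ and $q_e$ from $\theta$. While $W>0$, query a point $\xi$ chosen uniformly outside the known intervals. Send $1+\mathrm{Bin}(W-1,q_e/\theta)$ walks along the returned link $e$, and update $W$ and $\theta$ in the same way.

This produces exactly the multinomial distribution. The number of queries equals the number of *distinct* links used by the walks.

We first check the accuracy. The vector $r=\tilde\pi-\pi^R$ is nonnegative, and $\|r\|_1=\delta$. An answer returned in Step 4 therefore has error at most $2\varepsilon$.

In Step 5, given the past, $Z$ is a sum of $N$ independent vectors with mean $r$. Each is a basis vector with probability $\delta$ and is zero otherwise. Apply (3) with $M=2$, $V=N\delta$ and $t=N\varepsilon$. Since $\varepsilon<\delta\le\varepsilon^2N/(8\lambda)$,

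$$\Pr(\|Z/N-r\|_2\ge\varepsilon)\le2\exp\Big(-\frac{3N\varepsilon^2}{10\delta}\Big)\le2\sigma^{2.4}\le\sigma.$$

Next we count the queries. The $m$ heaviest pages have at most $b(m)+m\le2b(m)$ links among themselves. Every traversal of another link enters or leaves one of the remaining pages. A walk visits those pages at most $\tau_\pi(m)/\alpha$ times on average. Hence

$$\Lambda(N)\le2b(m)+2N\tau_\pi(m)/\alpha.\tag{4}$$

Suppose that $\tau_\pi(m)\le\alpha v(m)/40$, and write $b=b(m)$, $v=v(m)$. Note that $b/v\ge1$. Let $N_1$ be the least power of two that is at least $64b/v$. In any round with $N\ge N_1$, (2) and (4) give, conditionally on the past,

$$E\delta\le 2b/N+v/20\le v/8.$$

So $\delta\le\min\{v,1\}$ with probability at least $7/8$. In that event the doubling ends:

- if $v=\varepsilon$, then $\delta\le\varepsilon$;
- if $v=\varepsilon\sqrt{b/\lambda}$, then $\varepsilon^2N/(8\lambda)\ge8v\ge\delta$;
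- if $v=\varepsilon^2b/\lambda$, then $\varepsilon^2N/(8\lambda)\ge8\ge\delta$.

View the walks as consecutive terms of one independent sequence. The rounds with $N\le N_1$, including a possible Step 5, use at most its first $3N_1$ terms. The round with $N=2^jN_1$ is reached with probability at most $8^{-j}$ and uses at most the next $2N$ terms. By (4), the expected number of queries is at most

$$\Lambda(3N_1)+\sum_{j\ge1}8^{-j}\Lambda(2^{j+1}N_1)=O(b).$$

Finally, $N<16\lambda/\varepsilon^2$ always, so there are $O(\ln(\lambda/\varepsilon))$ rounds. Each makes $O(L)$ passes over the links read so far. A binomial variate takes $O(1)$ expected operations [14, Ch. X]. The visited pages and the unread parts of $[0,1)$ are kept in balanced trees. This adds a cost per query that is logarithmic in the total number $O(L\lambda/\varepsilon^2)$ of moves. We have proved the following.

**Theorem 1.** *For every $Q$, the algorithm returns $p$ with $\|p-\pi\|_2\le2\varepsilon$ with probability at least $1-\sigma$. Suppose that the pages other than page 1 have out-degree at most $s$, and that $\tau_\pi(m)\le\alpha v(m)/40$ for some $m\ge1$. Then the algorithm makes $O(b(m))$ queries and $O(b(m)\alpha^{-1}\ln^2(\lambda/\varepsilon))$ further operations in expectation. It uses neither $s$ nor $m$.*

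**Remark 4.** The answer is a sparse nonnegative vector. If a probability distribution is required, Euclidean projection onto the simplex does not increase the 2-norm error.

## 5. Lower bounds

We build a family of matrices in which a light part of the graph contains many links. A few of these, well hidden, decide how the mass is shared among absorbing pages.

Take powers of two $m,d,K,h$ and a real number $u>0$ such that

$$d\le m,\qquad \alpha u\le1,\qquad h\ge\max\{2,u\},\qquad Kh\le B:=md.\tag{5}$$

Put $a=B/(Kh)$ and $D=\max\{d,2K\}$. The pages are

$$1,\quad o,\quad x_i,x_i'\ (0\le i<m),\quad y_l\ (0\le l<d),\quad y'_l\ (0\le l<D),\quad t_k\ (0\le k<2K).$$

Page 1 leads to $o$ with probability $1/(1+u)$ and to each $x_i$ with probability $u/((1+u)m)$. In every other row the links are equally likely. The other fixed links are

$$o\to o,\qquad t_k\to t_k,\qquad y_l\to1,\qquad y'_l\to t_{l\bmod 2K}.$$

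The remaining links come in pairs, indexed by *slots* $e=0,\dots,B-1$. With $i=\lfloor e/d\rfloor$:

- an unmarked slot gives $x_i\to y_{e\bmod d}$ and $x_i'\to y'_{e\bmod D}$;
- a marked slot gives $x_i\to y'_{e\bmod D}$ and $x_i'\to y_{e\bmod d}$.

These links are listed in the order of their slots. There are no parallel links, and marking changes no degree. Every query can therefore be answered by probing whether at most one slot is marked.

For each $k<K$, split the slots congruent to $k$ or $k+K$ modulo $2K$ into $a$ *blocks*, each containing $h/2$ slots of either residue. The family consists of all markings with exactly one marked slot in every block.

Let us compute $\pi$. Write $g$ for the expected number of moves of a walk from page 1 to the pages $x_i$. A fraction $1/h$ of the slots is marked, so

$$g=\frac{\bar\alpha u}{1+u}\Big(1+g\bar\alpha^2\big(1-\tfrac1h\big)\Big),\qquad\text{that is,}\qquad \frac{\bar\alpha}g=\frac1u+1-\bar\alpha^3\big(1-\tfrac1h\big).$$

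The last expression lies between $1/u$ and $1/u+3\alpha+1/h\le5/u$. Thus $g$ is the same throughout the family, and $u/10\le g\le u$. If $z_k$ counts the marked slots congruent to $k$ modulo $2K$, then

$$\pi(t_k)=\kappa z_k,\qquad \kappa=\frac{g\bar\alpha^2}B\ge\frac u{40B}.\tag{6}$$

The pages $x'$ have mass zero. Summing over the pages of each kind,

$$\pi(x)+\pi(y)+\pi(y')\le2\alpha u,\qquad \pi(y')+\pi(t)\le2u/h.\tag{7}$$

**Lemma.** *There is an absolute constant $c>0$ with the following property. An algorithm needs more than $cB$ expected queries on some member of the family if, on every member and with probability at least $1-\sigma$, it achieves either*

*(a) $\|p-\pi\|_1\le c\,uK\sqrt a/B$, or*

*(b) when $K=1$, $\|p-\pi\|_\infty\le c\,u\sqrt{a\min\{a,\lambda\}}/B$.*

Suitable parameters give the next two theorems. They and the Lemma are proved in the Appendix.

**Theorem 2.** *There is an absolute constant $C$ such that, for every class $\mathcal P(\tau,s)$ and $m_*$ given by (1),*

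$$\mathcal C_2(C\varepsilon,\sigma)\le C\,b(m_*).$$

*If $m_*>20$, then also*

$$\mathcal C_\infty(\varepsilon/C,\sigma)\ge b(m_*)/C.$$

*The lower bound holds for each fixed $n\ge m_*$, even when the first row of $Q$ is known and every other row has equal nonzero entries.*

The last four rows of the table follow by solving (1). For the row without decay, take $\tau(m)=1$ for $m<n$ and $\tau(m)=0$ otherwise. In each case $m_*>20$ for small $\varepsilon$, and a constant factor in $\varepsilon$ changes $b(m_*)$ only by a constant factor.

In particular, without decay and for large $n$, only the dependence on $n$ can be removed from the MCMC bound of [1]. Under a power law with $\beta>1$, the query complexity is sublinear in each of $1/\alpha$, $1/\varepsilon^2$ and $\ln(1/\sigma)$.

The same algorithm and family settle the 1-norm, where the answer changes form at $\beta=2$.

**Theorem 3.** *Let $\tau(m)=m^{1-\beta}$ with $\beta>1$, $\beta\ne2$. Put $\nu=2$ if $s=\infty$, and $\nu=1$ if $s$ is fixed. For all sufficiently small $\varepsilon$, uniformly in $\alpha$,*

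$$\mathcal C_1(\varepsilon,1/3)\asymp\begin{cases}\big(\alpha\varepsilon^{\frac\beta{\beta-1}}\big)^{-\frac\nu{\beta-1+\nu}},&1<\beta<2,\\[2mm] \min\Big\{(\alpha\varepsilon^2)^{-\frac\nu{\beta-1+\nu}},\ \big(\alpha^{\frac{2\beta-3}{\beta-1}}\varepsilon^2\big)^{-\frac\nu{2\beta-3+\nu}}\Big\},&\beta>2.\end{cases}$$

*The constants depend only on $\beta$ and, when it is finite, on $s$.*

For example, take $s=\infty$ with $\alpha$ and $\sigma$ fixed. The exponent of $1/\varepsilon$ is $2/\beta$ in the 2-norm and the $\infty$-norm. In the 1-norm it is $2\beta/(\beta^2-1)$ for $\beta<2$, and $4/(2\beta-1)$ for $\beta>2$. So the power law removes the dimension from the comparison of norms, but the 1-norm remains polynomially more expensive.

**Remark 5.** The power-law lower bounds persist for two-sided power laws. Replace $o$ by any number $n'$ of absorbing pages that share its probability in proportion to $k^{-\beta}$. Their total mass is $g/u\ge1/10$, so now $\pi_{(k)}\asymp k^{-\beta}$ for all $k\le n'$. The Lemma is unaffected.

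## 6. Residual and error

We turn to the guarantee $f(p)\le\eta$ of the Grigoriadis–Khachiyan method. For $\eta>0$ put

$$\omega(\eta)=\min_{m\ge4}\big(m\eta+\tau(m)\big).$$

**Theorem 4.** *For every $Q\in\mathcal P(\tau,\infty)$ and every distribution $p$ with $f(p)\le\eta$,*

$$\|p-\pi\|_1\le2\min\{1,\omega(\eta)/\alpha\}.$$

*Conversely, there are $Q\in\mathcal P(\tau,1)$ and a distribution $p$ with*

$$\|P^Tp-p\|_\infty\le\eta,\qquad \|p-\pi\|_\infty\ge\tfrac1{24}\min\{1,\omega(\eta)/\alpha\}.$$

Under the power law, $\omega(\eta)\asymp\eta^{1-1/\beta}$ for $\eta\le1$. A small residual therefore controls the error in the 1-norm independently of $n$, as [1] anticipated. However, the worst-case loss is $\alpha^{-1}\eta^{-1/\beta}$ rather than $\alpha^{-1}$, until the error becomes a constant. To certify a small error $\varepsilon$, even in the $\infty$-norm, the game must be solved to accuracy of order $(\alpha\varepsilon)^{\beta/(\beta-1)}$.

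Two questions are left open. The operation count in Theorem 1 is optimal up to logarithms for fixed $\alpha$, but we do not know whether its extra factor $\alpha^{-1}$ can be removed in general. Also, our upper bounds use the G-condition, and we have not extended them to matrices that have only a spectral gap.

## Appendix: Proofs

### Proof of the Lemma

By raising the confidence (Section 3), it suffices to rule out an algorithm with at most $B/48$ expected queries and failure probability at most $\sigma^5$, for a suitably small constant in (a) and (b).

Choose the marked slot of each block uniformly and independently. Call a block *spoiled* once its marked slot, or more than $h/4$ of its slots, have been probed.

A probe of a block that is not yet spoiled finds the mark with conditional probability at most $4/(3h)$. The number of blocks with more than $h/4$ probes is at most $4/h$ times the number of probes. The expected number of spoiled blocks is therefore at most

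$$\frac6h\cdot\frac B{48}=\frac{Ka}8.$$

With probability at least $1/2$, at most $Ka/4$ blocks are spoiled. Assume that this happens.

Condition on the algorithm's random choices, the results of its probes, and the marks of all spoiled blocks. The output $p$ is now fixed. The other marks are independent, and each is uniform on the unprobed slots of its block. In each unspoiled block, either residue has probability between $1/3$ and $2/3$.

Take two independent markings from this conditional law, with vectors $\pi,\pi'$ and counts $z_k,z_k'$. For any norm and any $t$,

$$\Pr(\|p-\pi\|\ge t/2)\ge\tfrac12\Pr(\|\pi-\pi'\|\ge t).\tag{8}$$

Each unspoiled block belonging to $k<K$ contributes to $z_k-z_k'$ an independent symmetric variable with values in $\{0,\pm1\}$. This variable is nonzero with probability at least $4/9$.

A sum $\Delta$ of $l\ge1$ such variables has $V=E\Delta^2\ge4l/9$ and $E\Delta^4\le V+3V^2\le\frac{21}4V^2$. The Paley–Zygmund inequality gives

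$$\Pr(\Delta^2\ge V/4)\ge\frac9{16}\cdot\frac4{21}>\frac1{10}.$$

By symmetry,

$$\Pr(\Delta\ge\sqrt l/3)=\Pr(\Delta\le-\sqrt l/3)\ge1/20.\tag{9}$$

*(a)* At least $K/2$ indices $k<K$ have at least $a/2$ unspoiled blocks. By (9), each of them satisfies $|z_k-z_k'|\ge\sqrt{a/18}$ with probability at least $1/10$. Hence, with probability at least $1/20$, at least a twentieth of them do. In that case

$$\|\pi-\pi'\|_1\ge\kappa K\sqrt a/200.$$

By (6) and (8), the error is at least $uK\sqrt a/(16000B)$ with unconditional probability at least $1/80>\sigma^5$.

*(b)* There are $a'\ge3a/4$ unspoiled blocks. Divide them into $j=\min\{a',\lfloor\lambda\rfloor\}$ groups, each of size at least $a'/(2j)$. Apply (9) to every group. With probability at least $20^{-j}\ge\sigma^3$,

$$z_0-z_0'\ge\sqrt{a'j/18}\ge\tfrac17\sqrt{a\min\{a,\lambda\}}.$$

By (6) and (8), the error is at least $u\sqrt{a\min\{a,\lambda\}}/(560B)$ with unconditional probability at least $\sigma^3/4>\sigma^5$. ∎

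### Proof of Theorem 2

For the upper bound, apply Theorem 1 with $40\varepsilon$ in place of $\varepsilon$. This multiplies $v(m)$ by at least 40 and gives error $80\varepsilon$. If $40\varepsilon>1/2$, the zero vector already has this accuracy.

For the lower bound, put $M=m_*-1\ge20$ and $U=\tau(M)/\alpha$. By (1), $U>v(M)$. Therefore

$$U>\varepsilon,\qquad \min\{U,U^2\}>\varepsilon^2b(M)/\lambda.\tag{10}$$

Let $m$ be the largest power of two not exceeding $M/10$, and $d$ the largest not exceeding $\min\{m,s\}$. Then $B=md\ge2$ and $b(M)/800\le B\le b(M)$.

Take $K=1$ and $u=\min\{U/2,B\}$. Let $h$ be the least power of two that is at least $\max\{2,u\}$. Conditions (5) hold, and $h\le2\max\{1,u\}$.

The matrices have at most $4m+4\le M$ pages. By (7), the pages other than $1,o,t_0,t_1$ have total mass at most $\tau(M)$. So the family lies in $\mathcal P(\tau,s)$. It can be padded to any larger size with isolated looped pages, which have mass zero.

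Since $a=B/h$, the error in part (b) of the Lemma equals

$$c\min\Big\{\frac uh,\ \sqrt{\frac{u^2\lambda}{hB}}\Big\}.$$

By (10),

$$\frac uh\ge\frac{\min\{u,1\}}2\ge\frac\varepsilon4,\qquad \frac{u^2\lambda}{hB}\ge\frac{\lambda\min\{u,u^2\}}{2B}\ge\min\Big\{\frac{\varepsilon^2}8,\frac\lambda2\Big\}=\frac{\varepsilon^2}8.$$

Thus accuracy $c\varepsilon/4$ requires more than $cB$ queries. It remains to note that $B\ge b(m_*)/1600$. ∎

### Proof of Theorem 3

Implicit constants depend on $\beta$. For a power of two $m\ge4$, put

$$b=b(m),\qquad U=m^{1-\beta}/\alpha,\qquad w=U/b,$$

$$K_0=\begin{cases}w^{-1/\beta},&\beta<2,\\ \min\{1,U\}^{-1/(\beta-1)},&\beta>2,\end{cases}\qquad \Phi(m)=\sqrt{wK_0^{2-\beta}}.$$

Suppose $\Phi(m)\le1/2$. Then $w\le1$, because $w>1$ would give $U>1$ and $\Phi(m)>1$. Hence also $K_0\ge1$. We show that $O(b)$ queries give error $O(\Phi(m))$, and that a small constant multiple of $\Phi(m)$ requires $\Omega(b)$ queries.

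*Upper bound.* Perform Steps 2, 3, 5 and 6 once, with $N=\lceil1/w\rceil$ and with $L$ chosen for accuracy $\Phi(m)$. By (4), $\Lambda(N)\le6b$, so the expected number of queries is at most $12b$. By (2), $E\delta\le\min\{1,6U\}$.

Given $R$, we have $Z_k\sim\mathrm{Bin}(N,r_k)$. Therefore

$$E\big(|Z_k/N-r_k|\ \big|\ R\big)\le\min\{2r_k,\sqrt{wr_k}\}.$$

Number the pages in decreasing order of $\pi$. By Remark 2, $r_k\le\pi_k=O(k^{-\beta})$. Split the sum over $k$ at $K_0$.

For $\beta<2$, the sum is

$$O\big(\sqrt w\,K_0^{1-\beta/2}+K_0^{1-\beta}\big)=O(\Phi(m)).$$

For $\beta>2$, the Cauchy–Schwarz inequality bounds the first part by $\sqrt{wK_0\delta}$, and the second part is $O(\sqrt w\,K_0^{1-\beta/2})$. Since $E\delta\le6K_0^{1-\beta}$, the expected sum is again $O(\Phi(m))$. Markov's inequality gives confidence $2/3$.

*Lower bound.* Put $h_0=UK_0^{\beta-1}$. We claim that $h_0\ge1$ and $K_0h_0\le b$.

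- If $\beta<2$, then $K_0h_0=b$. Also $K_0^\beta=\alpha bm^{\beta-1}\le b^\beta$, so $h_0\ge1$.
- If $\beta>2$ and $U\ge1$, then $K_0=1$ and $h_0=U\le b$.
- If $\beta>2$ and $U<1$, then $h_0=1$ and $K_0=m\alpha^{1/(\beta-1)}\le b$.

Choose successively the largest powers of two satisfying

$$d\le\min\{m,s\},\qquad K\le\min\{K_0,B/2\},\qquad h\le\min\{2h_0,B/K\},$$

where $B=md$. Then

$$b/2\le B\le b,\qquad K_0/4\le K\le K_0,\qquad \max\{2,h_0/2\}\le h\le2h_0,\qquad Kh\le B.$$

Take $u=10^{1-\beta}U/8$. This gives

$$4\alpha u\le\tau(8m),\qquad 4u/h\le\tau(10K),\tag{11}$$

and in particular (5) holds.

To check the tails, form two groups of pages. The first contains the pages $x$ and $y$, and the second contains the pages $t$. Put the pages $y'$ in the first group if $D=d$, and in the second otherwise. The groups have sizes at most $3m$ and $4K$. By (7), their masses are at most $2\alpha u$ and $2u/h$.

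Given $j\ge4$, select the pages $1$ and $o$ and every group of size at most $(j-2)/2$. At most $j$ pages are selected. By (11),

$$\tau_\pi(j)\le2\alpha u\,\mathbf 1_{j<8m}+(2u/h)\,\mathbf 1_{j<10K}\le\tau(j).$$

So the family lies in $\mathcal P(\tau,s)$. The error in part (a) of the Lemma is

$$cu\sqrt{\frac K{hB}}\asymp U\sqrt{\frac{K_0}{h_0b}}=\Phi(m).$$

*Conclusion.* The ratio $\Phi(2m)/\Phi(m)$ lies in a closed subinterval of $(0,1)$ depending only on $\beta$. Moreover, $\Phi(4)$ is bounded below uniformly in $\alpha$. For small $\varepsilon$, the complexity therefore has order $b(m)$, where $\Phi(m)\asymp\varepsilon$. Explicitly,

$$\Phi(m)=w^{1-1/\beta}\quad(\beta<2),\qquad \Phi(m)^2=\frac1b\min\Big\{U,\ U^{\frac{2\beta-3}{\beta-1}}\Big\}\quad(\beta>2).$$

Substituting $b\asymp m^\nu$ and solving for $m$ gives the stated formulas. ∎

### Proof of Theorem 4

Let $\phi$ be the positive part of $\pi-p$. We have

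$$\pi-p=\bar\alpha Q^T(\pi-p)+(P^Tp-p),$$

so $\phi_i\le\bar\alpha(Q^T\phi)_i+\eta$ for every $i$. Use this inequality on the $m$ heaviest pages, and use $\phi_i\le\pi_i$ on the others. Summing gives

$$\|\phi\|_1\le\bar\alpha\|\phi\|_1+m\eta+\tau(m).$$

Since $\|p-\pi\|_1=2\|\phi\|_1\le2$, the first claim follows.

For the converse, let $m$ be the largest integer $m\ge2$ with $m\eta\le\tau(m+2)$, or let $m=1$ if there is none. Then $\tau(m+3)<(m+1)\eta$, so $\omega(\eta)\le6m\eta$. Put $\theta=\min\{1,m\eta/\alpha\}$.

Let page 1 lead to an absorbing page $o$ with probability $1-\theta$, and to each of $x_1,\dots,x_m$ with probability $\theta/m$. Each $x_i$ leads to an absorbing page $t$. Add a copy $x_1',\dots,x_m',t'$ of these last $m+1$ pages that cannot be reached from page 1. Then

$$\pi(x_i)=\alpha\bar\alpha\theta/m,\qquad \pi(t)=\bar\alpha^2\theta.$$

The support of $\pi$ has at most $m+3$ pages, and the mass outside $\{1,o,t\}$ is at most $m\eta$. Hence $Q\in\mathcal P(\tau,1)$.

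Obtain $p$ from $\pi$ by exchanging the primed and unprimed pages. The residual $P^Tp-p$ equals $\pm\alpha\bar\alpha\theta/m$ at the pages $x_i,x_i'$ and vanishes elsewhere. Its $\infty$-norm is thus at most $\eta$. On the other hand,

$$|p(t)-\pi(t)|=\bar\alpha^2\theta\ge\tfrac1{24}\min\{1,\omega(\eta)/\alpha\}.\qquad∎$$
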